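\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,citecolor=red,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\step}[1]{\medskip\textit{\underline{#1}}}

\begin{document}
\title{A time-uniform Weyl inequality for matrix products\\ and their Lyapunov spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare every singular value of the random product behind Oja's algorithm with the corresponding singular value of its mean, over an unbounded horizon and without eigengaps. For most step sizes $\eta$, the $j$-th Lyapunov exponent lies within $O(\eta^2\sigma^2\log d)$ of its noiseless value, where $\sigma^2$ is the matrix variance and $d$ is the dimension. An example shows that the factor $\log d$ is necessary.
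\end{abstract}

\section{Introduction}

Consider i.i.d.\ real $d\times d$ matrices $\bm X_1,\bm X_2,\dots$ whose mean $\bm\Sigma$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For a step size $\eta>0$, put
\[
\bm Z_n(\eta):=(\bm I+\eta\bm X_n)\cdots(\bm I+\eta\bm X_1),\qquad
\bm E_n(\eta):=\mb E\bm Z_n(\eta)=(\bm I+\eta\bm\Sigma)^n .
\]
We write $\|\cdot\|$ for the operator norm and $s_1\ge s_2\ge\cdots$ for singular values. For sums of random matrices, one norm bound locates every eigenvalue, by Weyl's inequality. We look for the counterpart for products, that is, a bound on
\begin{equation}\label{goal}
\left|\log\frac{s_j(\bm Z_n)}{s_j(\bm E_n)}\right|
\end{equation}
for every $j$ and every $n$. As $n\to\infty$, such a bound locates the Lyapunov exponents
\[
\gamma_j(\eta):=\lim_{n\to\infty}\frac1n\log s_j(\bm Z_n(\eta)).
\]

Fixed-time bounds on $\|\bm Z_n-\bm E_n\|$ were obtained in \cite{HW,KMS,HNTW}. Our starting point is the time-uniform bound of Pham and Rinaldo \cite{PR}. They work with the relative error $\bm E_n^{-1}\bm Z_n-\bm I$, estimate it by the absolute error, and assume that the accumulated variance is small. With a constant step size, that assumption fails after finitely many steps. Moreover, an absolute bound does not locate singular values much smaller than $\|\bm E_n\|$. The growth bounds of \cite{HNTW} hold for every $n$, but on exterior powers they only bound the sums $\gamma_1+\dots+\gamma_k$ from above, with an error that grows with $k$. Other any-time results for Oja's algorithm \cite{PRS,BR} concern the error of its iterate.

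The literature on Lyapunov exponents gives weak-noise expansions for a fixed nondegenerate spectrum \cite{DMP} and continuity theorems in fixed dimension \cite{FGQ,AEV}. It also gives lower bounds on the top exponent \cite{LS}, bounds on sums of exponents under partial hyperbolicity \cite{DDS}, and lower bounds on the gaps created by nondegenerate noise \cite{BDQ}. We know of no earlier bound that locates an arbitrary exponent, needs no gap, and depends only logarithmically on $d$. Even for one deterministic matrix, Weyl's inequality fails by a factor of order $\log d$ when the perturbation is not symmetric \cite{Kahan}.

We prove such a bound and show that its dependence on $d$ is optimal. The price is an exceptional set of step sizes: enlarging the bound by a factor $u$ leaves out a fraction at most $e^{-u}$ of them.

Several of the tools are borrowed. Using subharmonicity in a parameter goes back to Herman \cite{Herman}. We encode products by their scattering matrices \cite{Redheffer}, whose corners were used for random products in \cite{SV} and for Oja's algorithm in \cite{HNW}. We estimate Schatten moments as in \cite{HNTW}, with a trace inequality from \cite{BvH}. The new point is that the zeros of a principal minor of $\bm Z_n$ are governed only by the eigenvalues near $\lambda_j$, and that the number of these eigenvalues cancels from the final estimate.

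\section{Settings and results}

The matrices $\bm X_i$ need not be symmetric. Put $\Xi_i:=\bm X_i-\bm\Sigma$, and let $M,\sigma>0$ satisfy
\[
\|\bm X_1\|\le M\ \text{ a.s.},\qquad
\max\big\{\|\mb E\,\Xi_1\Xi_1^\top\|,\ \|\mb E\,\Xi_1^\top\Xi_1\|\big\}\le\sigma^2 .
\]
For $\eta_0>0$ and $\delta\in(0,1/2]$, let $\mb U$ be the uniform distribution on $[\eta_0/2,\eta_0]$, and set
\[
V_n:=n\eta_0^2\sigma^2,\qquad L:=\log(2d/\delta).
\]
We assume that
\begin{equation}\label{hyp}
\eta_0M\le\min\{c_0,\,K/L\},
\end{equation}
where $c_0$ is a small absolute constant and $K>0$ is arbitrary. This condition does not involve $n$. Below, $c$ and $C$ are positive absolute constants and $C_K$ depends only on $K$. Their values may change between occurrences.

\begin{thm}\label{main}
Assume \eqref{hyp}. With probability at least $1-\delta$, the sequence $(\bm X_i)$ is such that
\[
\mb U\left\{\eta:\ \left|\log\frac{s_j(\bm Z_n(\eta))}{s_j(\bm E_n(\eta))}\right|>5+C_K\,u\,V_nL\right\}\le e^{-u}
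\]
for all $n\ge1$, all $1\le j\le d$ and all $u\ge1$.
\end{thm}

\begin{cor}\label{cor}
(i) If \eqref{hyp} holds with $\delta=1/2$, then for all $j$ and all $u\ge1$,
\[
\mb U\Big\{\eta:\ |\gamma_j(\eta)-\log(1+\eta\lambda_j)|>C_K\,u\,\eta_0^2\sigma^2\log(4d)\Big\}\le e^{-u}.
\]
(ii) If \eqref{hyp} holds and $\eta$ is drawn once from $\mb U$, independently of the data, then
\[
\mb P\left(\exists\, n,j:\ \left|\log\frac{s_j(\bm Z_n(\eta))}{s_j(\bm E_n(\eta))}\right|>5+C_KV_nL\log\frac{2dn^2}{\delta}\right)\le2\delta .
\]
\end{cor}

For averages of i.i.d.\ matrices, the effect of the dimension disappears as $n\to\infty$. For products it persists.

\begin{thm}\label{sharp}
There are absolute constants $c,K>0$ with the following property. For every sufficiently small $\eta_0$, there are an even $d\ge e^{1/\eta_0}$ and a law on positive semidefinite $d\times d$ matrices, with $M=8$ and $\sigma=3$, such that \eqref{hyp} holds with $\delta=1/2$ and, for $j=d/2+1$,
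\[
\gamma_j(\eta)-\log(1+\eta\lambda_j)\ge c\,\eta_0^2\sigma^2\log(4d)\qquad\text{for every }\eta\in[\eta_0/2,\eta_0].
\]
\end{thm}

\noindent\textbf{Proof of Theorem \ref{main}.}
We give the step size and the noise level complex values. Steps 2 and 3 cut time into blocks on which the noise has little effect, and they contain all the probability. Steps 4 and 5 are deterministic. We may assume that $\bm\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

\step{Step 1: Choosing the parameters.}
Let $p$ be the smallest even integer with $p\ge2\log(C_0d/\delta)$, and put
\[
W:=36\,C_1p\,\eta_0\sigma^2 .
\]
The constant $C_1=C_1(K)$ is fixed in Step 2, and the absolute constant $C_0\ge6$ in Step 3. Note that $4\le p\le CL$. The quantity \eqref{goal} never exceeds $4n\eta_0M$, so the theorem is trivial if $W>M$. Assume that $W\le M$.

Fix $j$. We prove the lower and the upper bound on $s_j(\bm Z_n)$ together, as the cases $(-)$ and $(+)$. In both cases $k:=\#\{i:\lambda_i\ge\mu\}$, where
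\begin{align*}
(-):&\quad \mu:=\lambda_j-W,\qquad \mc M:=\{j+1,\dots,k\},\qquad \kappa:=1/20;\\
(+):&\quad \mu:=\lambda_j+W,\qquad \mc M:=\{k+1,\dots,j-1\},\qquad \kappa:=20.
\end{align*}
Let $m:=|\mc M|$, which may be zero. Let $P$ be the projection on the first $k$ coordinates, and let $Q:=\bm I-P$.

Consider the sector
\[
\mc S:=\{z\in\mb C:\ 0<|z|<2\eta_0,\ |\arg z|<\pi/3\}.
\]
For $l\ge0$ and $r=2^{-l}\eta_0$, cover $\{z\in\mc S:r\le|z|<2r\}$ by at most $C$ discs of radius $\rho=r/100$ centred in that set. We say that these discs have level $l$. Fix one of them, $\mc D$, with centre $z_0$, and put
\[
\Omega:=\{(z,\theta)\in\mb C^2:\ |z-z_0|\le2\rho,\ |\theta|\le2\}.
\]
On $\Omega$ define
\[
Y_t:=\frac{\bm I+z\bm\Sigma+\theta z\,\Xi_t}{1+z\mu}=D(\bm I+\xi_t),\qquad
D:=\frac{\bm I+z\bm\Sigma}{1+z\mu},\qquad
\xi_t:=\theta z(\bm I+z\bm\Sigma)^{-1}\Xi_t .
\]
For real $\lambda,\lambda'$ we have $|1+z\lambda|^2-|1+z\lambda'|^2=(\lambda-\lambda')(2\operatorname{Re}z+|z|^2(\lambda+\lambda'))$. For small $c_0$ this gives
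\begin{equation}\label{contr}
\left|\frac{1+z\lambda'}{1+z\lambda}\right|\le e^{-r(\lambda-\lambda')/3}
\qquad\text{if }|z-z_0|\le3\rho\ \text{ and }\ -2M\le\lambda'\le\lambda\le2M .
\end{equation}
In particular, the diagonal matrices $D_-:=P+QD$ and $D_+:=(PD+Q)^{-1}$ are contractions on this larger disc.

\step{Step 2: A drift inequality, uniform over $\Omega$.}
If the upper left $k\times k$ corner of $B$ is invertible, its scattering matrix is
\[
\Gamma(B):=(P+QB)(PB+Q)^{-1}=
\begin{pmatrix}B_{11}^{-1}&-B_{11}^{-1}B_{12}\\ B_{21}B_{11}^{-1}&B_{22}-B_{21}B_{11}^{-1}B_{12}\end{pmatrix}.
\]
Write $\Gamma=\Gamma(B)$ and $R:=B(PB+Q)^{-1}=P+Q\Gamma$. The definition gives
\[
\Gamma(DB)=D_-\Gamma D_+,\qquad
\Gamma((\bm I+\xi)B)=(\Gamma+Q\xi R)(\bm I+P\xi R)^{-1}.
\]
Put $\Delta_t:=\Gamma(Y_t\cdots Y_1)-\Gamma(D^t)$, so that $\Delta_0=0$. With $\Gamma$ and $R$ evaluated at time $t-1$, we get
\begin{equation}\label{rec}
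\Delta_t=D_-(\Delta_{t-1}+G_t)D_+,\qquad
G_t:=(Q-\Gamma P)\big(\xi_t-\xi_tR(\bm I+P\xi_tR)^{-1}P\xi_t\big)R .
\end{equation}
Let $\varepsilon:=1/800$, and suppose that $\Delta_{t-1}$ is holomorphic near $\Omega$ with $\sup_\Omega\|\Delta_{t-1}\|\le\varepsilon$. Then $\|\Gamma\|,\|R\|\le C$ and $\|\xi_t\|\le CrM$. So for small $c_0$ the matrix $\Delta_t$ is defined and holomorphic near $\Omega$, and
\begin{equation}\label{overshoot}
\sup_\Omega\|\Delta_t\|\le2\varepsilon .
\end{equation}

To control the supremum over $\Omega$, we follow the first derivatives as well. For a holomorphic matrix function $A$, set
\[
\widehat A:=\begin{pmatrix}A&\rho\,\partial_zA&\partial_\theta A\\0&A&0\\0&0&A\end{pmatrix}.
\]
The map $A\mapsto\widehat A$ is multiplicative. By the Schwarz--Pick lemma on the disc of radius $\rho$ around $z$, each diagonal entry $a$ of $D_\pm$ satisfies $\rho|a'|\le1-|a|^2$ on $\Omega$. This is exactly the condition for $\widehat a$ to be a contraction. Hence $\widehat D_\pm$ and $\widehat{\Gamma(D^t)}$ are contractions.

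Fix a point of $\Omega$, and put $y:=1+\|\widehat\Delta_{t-1}\|$, $b:=rM$ and $v:=r^2\sigma^2$. The Leibniz rule differentiates one factor of $G_t$ at a time. So each block of $\widehat G_t$ is a sum of at most $C$ terms of the form
\[
ry\,A\,\Xi_tA'\qquad\text{or}\qquad r^2y\,A\,\Xi_tA''\Xi_tA',
\]
where $A,A',A''$ have norm at most $C$, and $A,A'$ are known at time $t-1$. Let $\mb E_{t-1}$ denote conditional expectation given the past. Terms of the first kind have conditional mean zero. Cauchy--Schwarz gives $\|\mb E_{t-1}\Xi_tA''\Xi_t\|\le C\sigma^2$, even though $A''$ depends on $\Xi_t$. Therefore the $6d\times6d$ Hermitian dilations $H$ of $\widehat\Delta_{t-1}$ and $G$ of $\widehat G_t$ satisfy
\[
\|G\|\le Cby,\qquad\|\mb E_{t-1}G\|\le Cvy,\qquad\|\mb E_{t-1}G^2\|\le Cvy^2 .
\]

We now bound the words in the expansion of $\tr(H+G)^p$, following \cite{BvH}. For $q\ge2$, consider the multilinear form
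\[
(A_1,\dots,A_q)\mapsto\mb E_{t-1}\tr(A_1G\cdots A_qG).
\]
By Cauchy--Schwarz and cyclicity, its norm is at most $Cvy^2(Cby)^{q-2}$ when any one argument carries the trace norm and the others carry the operator norm. By multilinear complex interpolation, the same bound holds for Schatten norms whose reciprocal exponents sum to one. So a word with $q\ge2$ letters $G$ contributes at most $Cvy^2(Cby)^{q-2}\tr|H|^{p-q}$. A word with one letter $G$ contributes at most $Cvy\tr|H|^{p-1}$.

Let $\varepsilon_0\in(0,1)$ be an absolute constant, chosen below, and let $x:=\max\{(\tr H^p)^{1/p},\varepsilon_0\}$. Then $y\le2x/\varepsilon_0$. Since $p\ge\log(6d)$, H\"older's inequality gives $\tr|H|^{p-q}\le e^qx^{p-q}$. Using $\binom pq\le p^2\binom{p-2}{q-2}$, we obtain
\[
\mb E_{t-1}\tr(H+G)^p\le\tr H^p+Cp^2v\,e^{Cbp}x^p .
\]
By \eqref{hyp} we have $bp\le CK$. Choose $C_1=C_1(K)$ at least as large as the factor $Ce^{Cbp}$, and put $\alpha:=C_1p^2v$.

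Let $\Psi_t$ be the average of $2\tr|\widehat\Delta_t|^p$ over the torus $|z-z_0|=2\rho$, $|\theta|=2$. Multiplying by $\widehat D_\pm$ does not increase Schatten norms. So \eqref{rec} yields
\begin{equation}\label{drift}
\mb E_{t-1}\Psi_t\le(1+\alpha)\Psi_{t-1}+\alpha\varepsilon_0^p .
\end{equation}
Apply the maximum principle and the Sobolev embedding $W^{1,4}(\mb T^2)\subset L^\infty(\mb T^2)$ to $a^*\Delta_ta'$, for unit vectors $a,a'$. This gives $\sup_\Omega\|\Delta_t\|\le C_S\Psi_t^{1/p}$ with an absolute constant $C_S\ge1$. We take $\varepsilon_0:=e^{-4}\varepsilon/C_S$, so that
\begin{equation}\label{exit}
\sup_\Omega\|\Delta_t\|>\varepsilon\quad\Longrightarrow\quad\Psi_t\ge e^{4p}\varepsilon_0^p .
\end{equation}

\step{Step 3: Cutting time into blocks.}
Put $T:=\lfloor p/\alpha\rfloor$. Since $\alpha/p\le\eta_0W/36\le1$, we have $T\ge p/(2\alpha)$. Hence $rWT\ge18$, and
\begin{equation}\label{long}
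e^{-rWT/3}\le1/400 .
\end{equation}
Run the recursion of Step 2. As soon as $\sup_\Omega\|\Delta_t\|>\varepsilon$, stop and call the block \emph{bad}. If this has not happened by time $T$, stop at $T$ and call the block \emph{full}. Then start a new block from the identity, and continue in the same way. Let $N_n$ be the number of blocks completed by time $n$, and let $S_n$ be the number of bad ones among them.

After $t$ steps of a block, give it the score $\Phi:=e^{-3p}\varepsilon_0^{-p}(1+\alpha)^{-t}\Psi_t$, and freeze the score when the block ends. Since $(1+\alpha)^T\le e^p$, a bad block has $\Phi\ge1$ by \eqref{exit}. By \eqref{drift}, one step increases the conditional mean of the score by at most $\alpha':=\alpha e^{-3p}$. Thus
\[
e^{-\alpha'n}\prod_{\text{blocks begun by time }n}(1+\Phi)
\]
is a nonnegative supermartingale. It starts at one and dominates $e^{-\alpha'n}2^{S_n}$.

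Let $\delta_l:=e^{-p}2^{-l/8}$ and $n_0:=\lfloor\delta_l/\alpha'\rfloor$. Then $\mb P(S_{n_0}\ge1)\le e^{\alpha'n_0}-1\le2\delta_l$. By Ville's inequality, with probability at least $1-\delta_l$ we have $S_n\log2\le\alpha'n+\log(1/\delta_l)$ for all $n$. Use the first bound for $n\le n_0$ and the second for $n>n_0$. With probability at least $1-3\delta_l$, we get
\[
S_n\le3\alpha'n/\delta_l^2=3\cdot2^{l/4}e^{-p}\alpha n\qquad\text{for all }n .
\]
Now $N_n\le2\alpha n/p+S_n$, $\ \alpha n/p=C_14^{-l}pV_n$, and $dpe^{-p}\le1$. Therefore
\begin{equation}\label{budget}
A_{\mc D}:=5(mN_n+dS_n)\le C_K(m+1)\,2^{-7l/4}\,V_nL\qquad\text{for all }n .
\end{equation}
Sum the failure probabilities over all discs, all $j$ and both cases. The total is at most $Cde^{-p}$, which is at most $\delta$ if $C_0$ is large. From now on we fix a realization for which all the bounds \eqref{budget} hold, and we fix $n$.

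\step{Step 4: Gluing the blocks.}
The blocks depend on the disc, but the polynomial
\[
F(z,\theta):=\det\Big(P\prod_{t=n}^{1}(\bm I+z\bm\Sigma+\theta z\,\Xi_t)+Q\Big)
\]
does not. We factor it on each $\Omega$.

Write $N=N_n$. Let $B_1,\dots,B_N$ be the products of the $Y_t$ over the completed blocks, each multiplied by $\kappa$. Let $B_{N+1}$ be the product over the unfinished block, which may be empty, and put $B:=B_{N+1}\cdots B_1$. On $(\mb C^d)^{N+1}$ define
\[
\bm\Gamma:=\bigoplus_i\Gamma(B_i),\qquad(\mc Ua)_i:=Pa_{i+1}+Qa_{i-1},
\]
where terms with an index out of range are omitted. Note that $\|\mc U\|\le1$. We claim that
\begin{align}
\det(PB+Q)&=\pm\det(\bm I-\mc U\bm\Gamma)\prod_i\det(PB_i+Q),\label{det}\\
\Gamma(B)&=J_2\,\bm\Gamma(\bm I-\mc U\bm\Gamma)^{-1}J_1\qquad\text{where }F\ne0,\label{res}
\end{align}
with contractions $J_1,J_2$.

To see this, take any vectors $x_0,\dots,x_N$. Put $a_i:=(PB_i+Q)x_{i-1}$, $w_0:=x_0$ and $w_i:=x_i-B_ix_{i-1}$. Then
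\[
\big((\bm I-\mc U\bm\Gamma)a\big)_i=
\begin{cases}-Pw_i+Qw_{i-1},&i\le N,\\ PB_{N+1}x_N+Qw_N,&i=N+1.\end{cases}
\]
Up to order and signs, this vector lists $Qw_0,w_1,\dots,w_N$ and $PB_{N+1}x_N$. The last item equals $PBPw_0$ plus a linear function of the others. Since $x\mapsto w$ has determinant one, \eqref{det} follows. If $w_1=\dots=w_N=0$, the only nonzero items are the two parts of $(PB+Q)x_0$. In that case also $(P+QB)x_0=P(\bm\Gamma a)_1+Q(\bm\Gamma a)_{N+1}$. This gives \eqref{res}.

Next we split $\bm\Gamma=\bm\Gamma'+\bm\Gamma''$, with $\bm\Gamma''$ of low rank. Multiplying a matrix by $\kappa$ multiplies its scattering matrix on both sides by $\kappa^{-1/2}P+\kappa^{1/2}Q$. So by \eqref{overshoot}, a completed block of length $t$ satisfies
\[
\|\Gamma(B_i)-\Gamma(\kappa D^t)\|\le40\varepsilon=1/20 .
\]
The matrix $\Gamma(\kappa D^t)$ is diagonal, with entries of modulus at most $20$. For a full block, the entries with index outside $\mc M$ have modulus at most $1/20$. In case $(-)$ this holds for indices $>k$ because of the factor $\kappa$, and for indices $\le j$ by \eqref{contr} and \eqref{long}. In case $(+)$ the same two reasons apply to indices $\le k$ and $\ge j$, respectively.

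Let $\bm\Gamma''$ consist of the entries of $\Gamma(\kappa D^t)$ indexed by $\mc M$ for each full block, and of all of $\Gamma(\kappa D^t)$ for each bad block. Then
\[
\|\bm\Gamma''\|\le20,\qquad\operatorname{rank}\bm\Gamma''\le A_{\mc D}/5 .
\]
The first $N$ diagonal blocks of $\bm\Gamma'$ have norm at most $1/10$, and the last has norm at most $2$. The diagonal blocks of $\mc U$ vanish, so $\|(\mc U\bm\Gamma')^2\|\le0.41$. Hence $\|(\bm I-\mc U\bm\Gamma')^{-1}\|\le6$ on $\Omega$. Put
\[
\mc K:=(\bm I-\mc U\bm\Gamma')^{-1}\mc U\bm\Gamma'',\qquad f:=\det(\bm I-\mc K).
\]
We have $\bm I-\mc U\bm\Gamma=(\bm I-\mc U\bm\Gamma')(\bm I-\mc K)$. By \eqref{det}, \emph{$F$ equals $f$ times a holomorphic function with no zeros on $\Omega$.}

At $\theta=0$ both $\bm\Gamma$ and $\bm\Gamma'$ are diagonal, so $\mc U\bm\Gamma$ and $\mc U\bm\Gamma'$ are nilpotent. Also, at most $A_{\mc D}/5$ singular values of $\bm I-\mc K$ exceed one, and none exceeds $121<e^5$. Therefore
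\begin{equation}\label{f}
f(z,0)=1,\qquad\log|f|\le A_{\mc D},\qquad
\log s_{m+1}\big((\bm I-\mc K)^{-1}\big)\le\frac{A_{\mc D}-\log|f|}{m+1}.
\end{equation}
For the last bound, write $|f|$ as the product of the singular values of $\bm I-\mc K$ and single out the $m+1$ smallest.

Let $\omega$ be harmonic measure on the circle $|\theta|=2$, seen from $\theta=1$. Its density with respect to the uniform law is at most $3$. Define
\[
h(z):=\int\log|F(z,\theta)|\,d\omega(\theta),\qquad g(z):=h(z)-\log|F(z,1)|\ge0 .
\]
The function $h$ is subharmonic on $\mb C$. Let $\nu$ be its Riesz measure.

By \eqref{f} and Jensen's formula, the nonnegative function $A_{\mc D}-\log|f(z,\cdot)|$ has uniform average at most $A_{\mc D}$ on $|\theta|=2$. Hence
\[
-2A_{\mc D}\le\int\log|f(z,\theta)|\,d\omega(\theta)\le A_{\mc D}\qquad(|z-z_0|<2\rho).
\]
This integral differs from $h$ by a harmonic function. Jensen's formula on the circle $|z-z_0|=3\rho/2$ then gives
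\begin{equation}\label{mass}
\nu(\mc D)\le3A_{\mc D}/\log(3/2)\le8A_{\mc D}.
\end{equation}
Moreover, $g$ is unchanged if $F$ is replaced by $f$. So $-\log|f(z,1)|\le g(z)+2A_{\mc D}$. Since $\|\bm\Gamma\|\le21$ and $6\cdot21<e^5$, formulas \eqref{res} and \eqref{f} show that, at $\theta=1$,
\[
\log s_{m+1}(\Gamma(B))\le5+\frac{g(z)+3A_{\mc D}}{m+1}.
\]

In case $(-)$, the matrix $B_{11}^{-1}$ is a corner of $\Gamma(B)$ and $j=k-m$. Therefore
\[
s_j(B)\ge s_j(B_{11})\ge1/s_{m+1}(\Gamma(B)).
\]
In case $(+)$, the matrix $B-Q\Gamma(B)Q$ has rank $k$ and $j=k+m+1$. Therefore
\[
s_j(B)\le s_{m+1}(\Gamma(B)).
\]
At $(z,\theta)=(\eta,1)$ we have $\bm Z_n(\eta)=\kappa^{-N}(1+\eta\mu)^nB$. In both cases the factor $\kappa^{-N}$ only improves the inequality. So for real $\eta\in\mc D$ with $\eta\le\eta_0$, in case $(\pm)$,
\begin{equation}\label{reduce}
\pm\log\frac{s_j(\bm Z_n(\eta))}{s_j(\bm E_n(\eta))}\le5+2n\eta_0W+\frac{g(\eta)+3A_{\mc D}}{m+1}.
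\end{equation}
This remains true when $F(\eta,1)=0$, because then $g(\eta)=\infty$.

\step{Step 5: Returning to real step sizes.}
It remains to bound $g$. Rescale $z$ so that $\eta_0=1$. By \eqref{budget} and \eqref{mass},
\begin{equation}\label{energy}
\int_{\mc S}|\zeta|^{-3/2}\,d\nu(\zeta)\le C_K(m+1)V_nL\sum_{l\ge0}2^{3l/2-7l/4}=:\mc I<\infty .
\end{equation}
Since $F(0,\theta)=1$, both $g$ and $\nu$ vanish in a neighbourhood of $0$.

Let $\mc G$ be the Green function of $\mc S$. The map $z\mapsto z^{3/2}$ takes $\mc S$ onto a half-disc. The reflection formula for its Green function gives, for real $0<x<1/4$,
\begin{equation}\label{green}
\mc G(x,\zeta)\le C(x/|\zeta|)^{3/2}\ \text{ if }|\zeta|\ge2x,\qquad
\mc G(x,\zeta)\ge cx^{3/2}\ \text{ if }\zeta\in[1/2,1].
\end{equation}
Also $\mc G(z,\zeta)\le\log(4/|z-\zeta|)$ throughout $\mc S$.

The function $h+\int_{\mc S}\mc G(\cdot,\zeta)\,d\nu(\zeta)$ is harmonic on $\mc S$. Hence
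\[
\tilde g:=g+\int_{\mc S}\mc G(\cdot,\zeta)\,d\nu(\zeta)
\]
is nonnegative and superharmonic there. By \eqref{energy} and \eqref{green}, $\tilde g(x)\le C\mc Ix^{3/2}$ for all sufficiently small $x>0$.

Suppose that $g\ge a>0$ on a compact set $\mc E\subset[1/2,1]$ of Lebesgue measure $|\mc E|>0$. Put
\[
\varphi:=\frac1{|\mc E|}\int_{\mc E}\mc G(\cdot,\zeta)\,d\zeta .
\]
This function is harmonic on $\mc S\setminus\mc E$, vanishes on $\partial\mc S$, and is at most $\log(8e/|\mc E|)$. The minimum principle gives $\tilde g\ge a\varphi/\log(8e/|\mc E|)$. Evaluating at a small $x>0$ and using \eqref{green}, we find
\[
a\le C\mc I\log(8e/|\mc E|).
\]
By inner regularity, $\mb U\{g>Cu\,\mc I\}\le e^{-u}/2$ for all $u\ge1$.

Return to the original scale and insert this bound in \eqref{reduce}. The factor $m+1$ in $\mc I$ and in $A_{\mc D}$ cancels, and $n\eta_0W\le C_KV_nL$. Taking the union of the exceptional sets for the two cases proves the theorem. \qed

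\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
By the Furstenberg--Kesten theorem for exterior powers and Fubini's theorem, almost every realization satisfies $n^{-1}\log s_j(\bm Z_n(\eta))\to\gamma_j(\eta)$ for almost every $\eta$. Choose such a realization in the event of Theorem \ref{main} with $\delta=1/2$. Almost every $\eta$ in the set of part (i) then lies in the exceptional set of the theorem for all large $n$. Fatou's lemma gives (i). For (ii), take $u=\log(2dn^2/\delta)$ and sum over $n$ and $j$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{sharp}.}
We take many independent $2\times2$ products and couple them at rare times. A small fraction of these products grow much more slowly than is typical, and the coupling lets that fraction determine the middle exponent.

Let $A$ be a large absolute constant, and let $\eta_0$ be small in terms of $A$. In Steps 1 and 2 the constants $c,C$ do not depend on $A$. Put
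\[
k:=\lceil e^{2A/\eta_0}\rceil,\qquad d:=2k,\qquad T:=\lceil A/\eta_0^2\rceil .
\]
Let $J$ be the direct sum of $k$ copies of $\operatorname{diag}(1,-1)$, and let $\bm X:=4\bm I+J/2+\Xi$, where $\Xi$ is drawn as follows.
\begin{itemize}
\item With probability $1-1/T$ the step is \emph{local}. Then $\Xi$ is a direct sum of $k$ independent matrices $\left(\begin{smallmatrix}a&a'\\a'&-a\end{smallmatrix}\right)$, with $(a,a')$ uniform on the unit disc.
\item With probability $1/T$ the step is \emph{global}. Then $\Xi=G\,\mathbf 1_{\{\|G\|\le3\}}$, where $G$ is a GOE matrix with off-diagonal variance $1/d$.
\end{itemize}
We have $0\preceq\bm X\preceq8\bm I$, $\|\Xi\|\le3$ and $\mb E\,\Xi=0$. Condition \eqref{hyp} holds with $K=24A$.

Put $\beta:=\eta/(1+4\eta)\in[\eta_0/3,\eta_0]$ and $Y:=\bm I+\beta(J/2+\Xi)$. Then
\[
\bm I+\eta\bm X=(1+4\eta)Y,\qquad1+\eta\lambda_{k+1}=(1+4\eta)(1-\beta/2).
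\]
Since $\log(4d)\le3A/\eta_0$, it suffices to show that the $(k+1)$-th exponent of the matrices $Y$ is at least $-\beta/2+\beta/200$.

\step{Step 1: The local steps.}
Let $B_t$ be the product of $t$ local factors in one $2\times2$ block, normalized to have determinant one. Each factor has determinant in $[1-9\beta^2/4,1]$, so a second moment computation gives
\begin{equation}\label{second}
\mb E\|B_t\|^2\le2e^{\beta t+C\beta^2t}.
\end{equation}
One local factor maps a unit vector $x$ to a uniform point in a disc of radius $\beta$. That disc contains the disc of radius $\beta/2$ around $x$. So the new direction has density at least $c/\beta$ within angle $\beta/4$ of $x$. Follow a chain of arcs of length $\beta/16$ whose centres are at most $\beta/8$ apart. After $\ell=\lceil C/\beta\rceil$ steps, the direction of $B_\ell x$ has density at least $e^{-C/\beta}$ everywhere. Also $\|B_\ell\|\le C$ surely.

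For $T\le t\le2T$, write $B_t=B''B^\circ B'$, where $B^\circ$ has $\ell$ factors and $B',B''$ have at most $t/2$ factors each. Put $\Lambda:=2e^{\beta t/4+C\beta^2t}$. By \eqref{second}, we have $\|B'\|,\|B''\|\le\Lambda$ with probability at least $1/4$. Condition on such $B'$ and $B''$. With probability at least $e^{-C/\beta}/\Lambda$, the matrix $B^\circ$ sends the top left singular vector of $B'$ to within angle $1/\Lambda$ of the most contracted direction of $B''$. Testing on the two right singular vectors of $B'$ then gives $\|B_t\|\le3\Lambda\|B^\circ\|$. Hence
\[
\mb P(\|B_t\|\le C\Lambda)\ge\pi_t:=e^{-C/\beta}/\Lambda .
\]

Let $\mc Q_t$ be the average of $\|B_t\|^{-2}$ over the $k$ blocks. For large $A$ we have $k\pi_t\ge8$. By Chebyshev's inequality, $\mc Q_t\ge c\pi_t\Lambda^{-2}$ with probability at least $1/2$. On that event, again for large $A$,
\[
\log\mc Q_t+\beta t\ge\beta t/4-C/\beta-C\beta^2t\ge\beta T/8 .
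\]
For every $t\ge0$, Jensen's inequality gives $\mb E\mc Q_t^{-1}\le\mb E\|B_t\|^2$. So by \eqref{second}, the negative part of $\log\mc Q_t+\beta t$ has mean at most $C+C\beta^2t$.

The number $\tau$ of local steps between two global steps is geometric with mean $T-1$, and $\mb P(T\le\tau\le2T)\ge1/5$. Therefore
\begin{equation}\label{gain}
\mb E\log\mc Q_\tau\ge-\beta T+\beta T/80-C-C\beta^2T .
\end{equation}

\step{Step 2: The global step.}
A cycle consists of one global factor $Y$, followed by the product $Z$ of the next $\tau$ local factors. Fix a $k$-dimensional subspace $\mc F$, with orthogonal projection $\Pi$, and a unit vector $x\perp\mc F$. Let $\mc A$ be $Z$ followed by the projection on $(ZY\mc F)^\perp$, and put
\[
\varrho:=\operatorname{dist}(ZYx,ZY\mc F)=|\mc AYx| .
\]
Since $\mc A$ vanishes on $Y\mc F$, we have $\mc A\Pi=\mc A(\bm I-Y)\Pi$. Also $\|(\bm I-Y)\Pi\|\le1/2$. In the Frobenius norm, it follows that
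\begin{equation}\label{frob}
\|\mc A(\bm I-\Pi)\|_{\rm F}^2\ge\tfrac34\|\mc A\|_{\rm F}^2\ge\tfrac34\sum_{i>k}s_i(Z)^2\ge\tfrac34\,k\,e^{-C\beta^2\tau}\mc Q_\tau .
\end{equation}

First use the untruncated matrix $G$ in $Y$. Condition on $Z$, $\tau$ and $G\Pi$, on the event $\|G\Pi\|\le3$. Then $\mc A$ is fixed and \eqref{frob} holds. The vector $Yx$ is Gaussian, with covariance at least $\beta^2(\bm I-\Pi)/d$.

Any Gaussian vector $\chi$ with covariance $S$ satisfies $\mb P(|\chi|\le s\sqrt{\tr S})\le\sqrt e\,s$ for all $s>0$. This follows from Markov's inequality and the bound $\mb Ee^{-a|\chi|^2}\le(1+2a\tr S)^{-1/2}$. Put
\[
\varrho_0:=c\beta e^{-C\beta^2\tau}\sqrt{\mc Q_\tau}\le1 .
\]
Then the event $\|G\|\le3$ contributes at most $C$ to the mean of the negative part of $\log(\varrho/\varrho_0)$.

The complementary event has probability at most $2e^{-cd}$. With the truncation, we always have $\varrho\ge s_d(ZY)\ge e^{-C\beta(\tau+1)}$. So this event contributes at most one. Together with \eqref{gain}, this gives, uniformly in $\mc F$ and $x$,
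\begin{equation}\label{cycle}
\mb E\log\varrho\ge\tfrac12\mb E\log\mc Q_\tau-C\beta^2T-\log(1/\beta)-C\ge T\Big(-\frac\beta2+\frac\beta{200}\Big).
\end{equation}

\step{Step 3: Summing over cycles.}
Start from an independent, uniformly random pair $(\mc F,x)$, and let $\mc Z_N$ be the product of $N$ cycles. After each cycle, replace $\mc F$ by its image, and replace $x$ by the normalized part of its image orthogonal to the new $\mc F$.

The product of the successive values of $\varrho$ is the volume expansion of $\mc Z_N$ on $\mc F+\mb Rx$, divided by its volume expansion on $\mc F$. The numerator is at most $\prod_{i\le k+1}s_i(\mc Z_N)$. Averaged over $\mc F$, the logarithm of the denominator is at least $\sum_{i\le k}\log s_i(\mc Z_N)-C(d)$, where $C(d)$ depends only on $d$. So \eqref{cycle} yields
\[
\mb E\log s_{k+1}(\mc Z_N)\ge NT\Big(-\frac\beta2+\frac\beta{200}\Big)-C(d).
\]
The cycles are i.i.d.\ with mean length $T$. Dividing by $NT$ and letting $N\to\infty$ proves the claim. \qed

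\begin{remark}
Run Oja's algorithm with constant step $\eta$ from a uniformly random orthonormal frame. The logarithms of its $j$-th Gram--Schmidt normalizing constants have time average converging to $\gamma_j(\eta)$. So the algorithm produces the eigenvalue estimate $(e^{\gamma_j(\eta)}-1)/\eta$ in the limit. By Corollary \ref{cor}, its error is $O(\eta\sigma^2\log(4d))$ for most $\eta$, whatever $j$ is and however the spectrum clusters. Theorem \ref{sharp} shows that a bias of this order can occur.
\end{remark}

\begin{remark}
Independence enters the proof of Theorem \ref{main} only through conditional moments. The theorem therefore holds for any adapted sequence with $\mb E_{t-1}\bm X_t=\bm\Sigma$, $\|\bm X_t\|\le M$, and both conditional variances of norm at most $\sigma^2$.
\end{remark}

\begin{remark}
Theorem \ref{sharp} matches Corollary \ref{cor}(i) for a single index $j$, at step sizes of order $1/\log d$. We do not claim that the further logarithm in Corollary \ref{cor}(ii), which comes from a union bound over $n$ and $j$, is necessary. We also do not know whether Corollary \ref{cor}(i) holds for \emph{every} step size.
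\end{remark}

\end{document}
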